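# Conditional Lower Bounds for Automatic Error Estimation in Nonlinear Least Squares Problems

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A large least squares problem can often be solved with few evaluations of the model and its gradient, whereas the usual proofs that the answer is correct form a whole derivative matrix. We show, under hypotheses from complexity theory, that a polynomial gap is unavoidable in the worst case, even when arbitrary auxiliary information is supplied free.

Assume the nondeterministic strong exponential time hypothesis. Consider models given by programs of length $S$, with $n\approx S^\gamma$ parameters, $0<\gamma\le 1/2$. Verifying that a local minimizer lies near a given point then requires time $(nS)^{1-o(1)}$, the cost of forming the Jacobian. The bound is tight, and holds on a family where an iteration costing $O(S)$ operations per step contracts by $1/4$. Under the same hypothesis, a guaranteed condition estimate for sparse triangular matrices with $S$ entries and polynomial condition number requires time $S^{3/2-o(1)}$.

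For general sparse matrices in exact real arithmetic we obtain an exponent greater than one, assuming only that the permanent has exponential border complexity.

## 1. Introduction.

After a model has been fitted to observations, one would like the computer to prove that the fit is correct. A modest form of this problem is the following:

*Given $F:\mathbb R^n\to\mathbb R^m$, observations $b$, and a point $x_0$, prove that $\frac12\|F(x)-b\|^2$ has a local minimizer within a stated distance of $x_0$.*

Norms are Euclidean or spectral unless otherwise indicated. Put $\varphi(x)=F'(x)^T(F(x)-b)$ and $N(x)=F'(x)^TF'(x)$. Pereyra [12] considered the iterations

$$x_{\nu+1}=x_\nu-T_\nu^{-1}\varphi(x_\nu), \tag{1.1}$$

which include the Gauss-Newton method, $T_\nu=N(x_\nu)$, and its simplified form, $T_\nu=N(x_0)$. He gave a program that checks sufficient conditions for convergence with the help of interval arithmetic. His conditions for the Gauss-Newton method keep $\varphi'$ positive definite, so they solve the problem above.

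The first step of that program computes $\|N(x_0)^{-1}\|$. Suppose that $F$ is evaluated with $S$ operations and that $n^2\le S$. Then $\varphi$ costs $O(S)$ operations [2], while forming and inverting $N$ costs $O(nS)$. This is harmless for the three-parameter examples of [12], but for large $n$ the proof may cost far more than the solution. Efficient verification for large sparse problems is a long-standing challenge of the field (see Neumaier [10] and Rump [13]).

We prove three conditional lower bounds. They apply to every rigorous procedure, whether or not it uses intervals or a theorem of Kantorovich type.

(i) Under the nondeterministic strong exponential time hypothesis (NSETH), the cost $nS$ cannot be lowered to $n^{1-\varepsilon}S$ when $n\approx S^\gamma$, $0<\gamma\le1/2$. This is so even if success is required only when $N(x_0)=I$ (Theorem 4.1).

(ii) Under NSETH, sparse triangular problems of polynomial condition number, which are solved with $O(S)$ operations, admit no guaranteed condition estimate in time $S^{3/2-\varepsilon}$ (Theorem 4.2).

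(iii) If the permanent has exponential border complexity, there is $\theta>1$ such that general sparse matrices admit no guaranteed condition estimate with $O(S^\theta)$ exact real operations (Theorem 5.3).

The closest earlier results concern dense matrices. Demmel, Diament and Malajovich [8] showed, under technical assumptions, that a guaranteed condition estimate is as hard as testing whether a matrix product vanishes. Chen [7] recently proved that deterministic verification of a real matrix product has the exponent $\omega$ of matrix multiplication. In terms of the input size $S$, this route gives at most $S^{\omega/2}$. That is at most $S^{9/8}$ by the bound announced in [11], and gives no polynomial gap if $\omega=2$. Obstacles to deriving hardness of the dense problem from satisfiability are given in [4]. Our bounds do not depend on $\omega$.

Williams [17] showed that NSETH forbids fast deterministic identity tests for nonlinear programs of high degree. We follow his plan of guessing a table and checking it by an identity. A local error estimate, however, only gives access to *linear* identities. The construction needed for these is given in Section 2. Section 3 contains two reductions, which are applied to least squares in Section 4. Real arithmetic is treated in Section 5, and the limits of the results are stated in Section 6.

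## 2. Tables contained in products of sparse matrices.

A *factored matrix* is a product $A_r\cdots A_1$ of integer matrices, each given in sparse form. It has *length* $S$ if the numbers of rows, columns and nonzero entries of all the factors add up to at most $S$. It has *precision* $p$ if every partial product $A_j\cdots A_i$ has entries of modulus at most $2^p$. Such a matrix, or its transpose, is applied to a vector with $O(S)$ operations.

Let $u,v\in\{0,\dots,M-1\}^D$ and $y\in\{1,\dots,w\}$. An *$(L,W)$-scanner* is a deterministic automaton with $W$ states which reads the list

$$(u_1,v_1),\dots,(u_D,v_D)$$

$L$ times in succession, and then accepts or rejects. Its transitions may depend on $y$ and on the time. Let $g(u,v)$ be the number of $y$ for which it accepts.

There are $M^{2D}w$ triples $(u,v,y)$. Nevertheless the whole table $g$ occurs inside a factored matrix of length roughly $M^Dw$. The proof forces equalities by a sum of squares. This device goes back to Behrend [3], and was used by Strassen [14] and by Vrana and Christandl [15] to extract diagonal tensors from matrix products.

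**Theorem 2.1.** *Put $K=((L+1)M)^D\,LDM^2$. For every $(L,W)$-scanner there is a $K\times M^D$ factored matrix $G$, of length $O(LDMKWw)$, such that*

$$G_{(u+Lv,\;L\|v\|^2),\;u}=g(u,v)\qquad\text{for all }u,v. \tag{2.1}$$

*The entries of all its partial products lie between $0$ and $wM^{LD}$.*

**Proof:** The columns are indexed by $u$. The rows are indexed by integer pairs $(x,E)$ with $0\le x_i<(L+1)M$ for $i=1,\dots,D$, and $0\le E<LDM^2$. The intermediate spaces are indexed by $(x,E,\sigma,y)$, where $\sigma$ is a state of the scanner. Each factor is the zero-one matrix of a set of moves.

The first factor moves $u$ to $(u,0,\sigma_0,y)$ for every $y$, where $\sigma_0$ is the initial state.

Next comes one factor for each pass $t=0,\dots,L-1$ and, within the pass, each $i=1,\dots,D$. A move chooses $d\in\{0,\dots,M-1\}$ and feeds the pair

$$(x_i-td,\;d)$$

to the scanner. It then replaces $x_i$ by $x_i+d$ and $E$ by $E+d^2$. Moves which produce a value outside its range are omitted.

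The last factor moves $(x,E,\sigma,y)$ to $(x,E)$ if $\sigma$ is accepting.

There are $LD+2$ factors, each with at most $MKWw$ nonzero entries. The entries of a partial product count paths, and at most $wM^{LD}$ paths leave any index. This gives the two bounds.

Consider a path from $u$ to $(u+Lv,L\|v\|^2)$, with choices $d_{t,i}$. Then $\sum_td_{t,i}=Lv_i$ and $\sum_{t,i}d_{t,i}^2=L\|v\|^2$. Consequently

$$\sum_{t,i}(d_{t,i}-v_i)^2=0 .$$

Thus $d_{t,i}=v_i$ always. Before its move in pass $t$ we have $x_i=u_i+tv_i$, so the scanner is fed $(u_i,v_i)$ in every pass. There is exactly one such path for each accepted $y$, and none for any other $y$. This proves (2.1). ∎

## 3. Two reductions.

A *verification procedure* receives a problem and an arbitrary auxiliary string, and either accepts or gives up. It is *sound* for an assertion if it accepts only when the assertion is true, whatever the string. It *succeeds in time $T$* on a problem if some string makes it accept within $T$ steps.

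The string may contain an approximate solution, a preconditioner, a factorization, or random choices. Its preparation is not charged. In this section and the next, time is measured on a random access machine with words of logarithmic length.

We use one of the following hypotheses.

**(H1)** For every $\delta>0$ there is $k$ such that no sound procedure for unsatisfiability succeeds in time $O(2^{(1-\delta)h})$ on all unsatisfiable $k$-CNF formulas in $h$ variables.

**(H2)** The same holds with $k$-CNF formulas replaced by arbitrary $\wedge,\vee,\neg$ formulas of size at most $h^k$.

Hypothesis (H1) is NSETH [6], and it implies (H2). Hypotheses about general formulas were proposed in [1]. By the method of Williams [16], the failure of (H2) would yield superpolynomial formula lower bounds for NEXP.

**Lemma 3.1.** *Fix $k$ and rational numbers $0<\gamma\le1/2$ and $0<\tau<\xi$, where $\xi=\gamma/(1+\gamma)$. Let $\psi$ be a formula as in (H1) or (H2), with $h$ large, and put*

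$$S=2^{\lceil(1-\xi+\tau)h\rceil},\qquad n=\lfloor S^\gamma\rfloor .$$

*From $\psi$ and an auxiliary string one can, in time $S\,h^{O(1)}$, either give up or construct an $n\times n$ factored matrix $B$ of length $S$, in such a way that*

(a) *if $\psi$ is unsatisfiable, some string gives $B=0$;*

(b) *if $\psi$ is satisfiable, every $B$ constructed has $\|B\|\ge1$.*

*The precision is $p=O(\log S)$ in case (H1) and $p=(\log S)^{O(1)}$ in case (H2).*

**Proof:** Fix an integer $D\ge(2k+3)/(\gamma\tau)$, and put

$$a=\lfloor\xi h/D\rfloor,\qquad M=2^a,\qquad w=2^{h-2aD}.$$

An assignment is then a triple $(u,v,y)$. Since $\xi\le1/3$, we have $M^D\le w$.

A $k$-CNF formula is evaluated by a scanner making one pass for each set of $k$ indices. In that pass it stores the corresponding $k$ pairs and tests all clauses determined by them and by $y$. Thus $L=\binom Dk$ and $W=M^{2k}+1$.

A general formula is evaluated from left to right, skipping subformulas whose value is not needed. The state is the next leaf to be read, or the final value. Every pass advances at least one leaf until the value is known, so $L=h^k$ and $W=h^k+2$ suffice.

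Construct $G$ by Theorem 2.1. Read the auxiliary string as a $K\times M^D$ integer matrix $Z$ with entries in $[0,wM^{LD}]$. Give up unless $Z$ vanishes at all the positions occurring in (2.1). Otherwise form

$$G-Z=\begin{pmatrix}A_r&-Z\end{pmatrix}
\begin{pmatrix}A_{r-1}&0\\0&I\end{pmatrix}\cdots
\begin{pmatrix}A_2&0\\0&I\end{pmatrix}
\begin{pmatrix}A_1\\I\end{pmatrix}.$$

We have $M^{2k+3}\le2^{\gamma\tau h/3}$ and $M^Dw\le2^{(1-\xi)h+D}$. The length of this product, including $Z$, is therefore at most

$$h^{O(1)}M^{2k+3}M^Dw=o(S).$$

Furthermore $K\le h^{O(1)}2^{(\xi+\gamma\tau/3)h}$, whereas $S^\gamma\ge2^{(\xi+\gamma\tau)h}$. For large $h$ we can thus add zero rows and columns to obtain an $n\times n$ matrix $B$ of length $S$. We may take $p=(L+1)h$, and each entry of a factor is generated in time $h^{O(1)}$.

If $\psi$ is unsatisfiable then $g=0$, and $Z=G$ is admissible. If $\psi$ is satisfiable, every admissible $Z$ differs from $G$ at a position in (2.1). Then $B$ is a nonzero integer matrix. ∎

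The second reduction makes a nonzero block of an inverse very large. Encoding a product in a triangular inverse is also the idea of [8].

**Lemma 3.2.** *Let $H$ be nonsingular and let $B=PH^{-1}Q$ be a submatrix of $H^{-1}$, where $P$ selects rows and $Q$ selects columns. For $t\ge1$ and odd $\ell$, let $R$ be block upper bidiagonal, with $\ell$ diagonal blocks $H,H^T,H,\dots$ and superdiagonal blocks $-tQQ^T,-tP^TP,-tQQ^T,\dots$. Then*

$$\|R\|\le\|H\|+t,\qquad \|R^{-1}\|\ge t^{\ell-1}\|B\|^\ell. \tag{3.1}$$

*If $B=0$, then*

$$\|R^{-1}\|\le\|H^{-1}\|+t\|H^{-1}\|^2. \tag{3.2}$$

*If $H$ is unit triangular, so is $R$ after a symmetric permutation.*

**Proof:** Call the diagonal blocks $H_i$ and the superdiagonal blocks $-tE_i$. For $j\ge i$, the $(i,j)$ block of $R^{-1}$ is

$$t^{j-i}H_i^{-1}E_iH_{i+1}^{-1}\cdots E_{j-1}H_j^{-1}.$$

Each product $E_iH_{i+1}^{-1}E_{i+1}$ equals $QB^TP$ or $P^TBQ^T$. If $B=0$, the inverse is therefore block bidiagonal, and (3.2) follows.

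In general $P(R^{-1})_{1\ell}Q=t^{\ell-1}BB^TB\cdots B$, with $\ell$ factors. Its norm is $t^{\ell-1}\|B\|^\ell$. The bound on $\|R\|$ is immediate. For the last assertion, reverse the order of the indices inside each lower triangular diagonal block. ∎

## 4. The Gauss-Newton method.

Let $B$ be an $n\times n$ factored matrix of length $S$ and precision $p\ge\log S$. Consider

$$F(x)=(x,\ \alpha\|Bx\|^2),\qquad b=(b',\beta),\qquad x_0=0, \tag{4.1}$$

where $\alpha>0$, $\beta$ and the entries of $b'$ are rationals with $O(p)$ digits. Here $N(x_0)=I$ and

$$\varphi'(x)=I+2\alpha(\alpha\|Bx\|^2-\beta)B^TB+4\alpha^2B^TBxx^TB^TB. \tag{4.2}$$

Put $s=\alpha\|B\|_F^2$, using the Frobenius norm. Call the problem *easy* if

$$\|b'\|\le\tfrac12,\qquad 2|\beta|s+6s^2\le\tfrac14 . \tag{4.3}$$

For an easy problem, $\|\varphi'(x)-I\|\le1/4$ on the unit ball. The simplified Gauss-Newton map $x\mapsto x-\varphi(x)$ then sends this ball into its interior and contracts by $1/4$. Its fixed point is a strict local minimizer, and each step costs $O(S)$ operations.

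Condition (4.3) can be checked by forming $B$ column by column. This takes $O(nS)$ operations on numbers of $O(p)$ digits. We now show that no procedure does essentially better.

**Theorem 4.1.** *Assume (H1). For every rational $0<\gamma\le1/2$ and every $\varepsilon>0$ there is $C$ such that the following hold for $n=\lfloor S^\gamma\rfloor$ and $p\le C\log S$.*

(a) *No sound procedure for the assertion "(4.1) has a local minimizer in the unit ball" succeeds on all easy problems in time $O(n^{1-\varepsilon}S)$.*

(b) *For the linear models $F(x,x')=(x,\ x'-2^pBx)$, no sound procedure for the assertion $\|N^{-1}\|\le4^p$ succeeds in that time on all problems with $N=I$.*

*Under (H2) the same statements hold with $p\le(\log S)^C$.*

**Proof:** We may take $\varepsilon$ rational and at most $1/2$. Put $\tau=\xi\varepsilon/3$ and $\delta=\xi\varepsilon/2$. Let $k$ be given by the hypothesis for this $\delta$. Lemma 3.1 then determines $C$.

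Suppose that a procedure as in (a) exists. Given $\psi$, construct $B$ by Lemma 3.1 and take

$$b'=0,\qquad \alpha=(3S2^p)^{-1},\qquad \beta=1/\alpha .$$

Run the procedure for its allotted time.

If $\psi$ is unsatisfiable, some string gives $B=0$. The problem is then easy, and a further string makes the procedure accept.

If $\psi$ is satisfiable, then $\sigma=\|B\|\ge1$ and $\alpha\sigma\le1/3$. Let $e$ be a unit vector with $B^TBe=\sigma^2e$. By (4.2), for all $\|x\|\le1$,

$$e^T\varphi'(x)e\le1-2\sigma^2+6\alpha^2\sigma^4\le1-\tfrac43\sigma^2<0 .$$

The ball contains no local minimizer, so the procedure cannot accept.

We have obtained a sound procedure for unsatisfiability which succeeds on every unsatisfiable $\psi$. Since $(1-\xi)(1+\gamma)=1$,

$$(1-\xi+\tau)(1+\gamma-\gamma\varepsilon)\le1-\xi\varepsilon+\tfrac32\tau=1-\delta .$$

Its time is thus $Sh^{O(1)}+O(n^{1-\varepsilon}S)=O(2^{(1-\delta)h})$, contrary to the hypothesis.

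For (b), $B=0$ gives $N=I$, while $\|B\|\ge1$ gives $\|N^{-1}\|\ge1+4^p$. The same argument applies. ∎

Part (b) concerns precisely the first step of the procedure in [12]. It shows that this step remains expensive even if an enormous overestimate is allowed.

We turn to explicitly given sparse matrices. For nonsingular $R$ and $\Lambda>0$, consider the assertion

$$\|R^{-1}\|\le\Lambda . \tag{4.4}$$

For the model $F(x)=Rx$, it says that an error of size $\eta$ in the observations moves the solution by at most $\Lambda\eta$. It also follows from a statement about exact observations. For the problem

$$F(x)=\Big(Rx,\ \frac{\|x\|^2}{2\Lambda}\Big),\qquad b=\Big(0,\ \frac3\Lambda\Big), \tag{4.5}$$

we have

$$\varphi'(x)=R^TR+\Lambda^{-2}\big[(\tfrac12\|x\|^2-3)I+xx^T\big].$$

On the unit ball the bracket has its eigenvalues in $[-3,-3/2]$. Hence *the existence of a local minimizer of (4.5) in the unit ball implies (4.4)*.

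On the other hand, if $\Lambda\ge4\|R^{-1}\|$, then (1.1) with $T_\nu=N(0)=R^TR$ contracts on that ball by $3/16$. When $R$ is triangular with $S$ entries, a step costs $O(S)$ operations.

Write $\kappa(R)=\|R\|\,\|R^{-1}\|$.

**Theorem 4.2.** *Assume (H1). For every $\varepsilon>0$ and integer $q\ge1$ there is $C$ with the following property. No sound procedure for (4.4) succeeds in time $O(S^{3/2-\varepsilon})$ on all unit triangular integer matrices $R$ with at most $S$ nonzero entries, and integers $\Lambda$, satisfying*

$$(S\kappa(R))^q\,\|R^{-1}\|\le\Lambda\le S^C .$$

*The same is true of procedures asserting that (4.5) has a local minimizer in the unit ball. Under (H2) both statements hold with $S^C$ replaced by $2^{(\log S)^C}$.*

**Proof:** Take $\varepsilon$ rational and at most $1/4$. Apply Lemma 3.1 with $\gamma=1/2$, $\tau=\varepsilon/9$, and the $k$ belonging to $\delta=\varepsilon/2$. Denote the length of $B$ by $S_0$.

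Let $H$ be block lower bidiagonal, with identities on the diagonal and the negatives of the factors of $B$ below it. The blocks of $H^{-1}$ below the diagonal are the partial products, and its corner block is $B$. With $t=S_02^p$ we have $\|H\|,\|H^{-1}\|\le t$.

Form $R$ by Lemma 3.2 with $\ell=8q+7$. It has at most $S=2\ell S_0$ nonzero entries, and $S\le t^2$ for large $h$. Put $\Lambda=t^{8q+4}$. This satisfies the required upper bound for a suitable $C$.

If $B=0$, then $\|R\|\le t^2$ and $\|R^{-1}\|\le t^4$. Hence $(S\kappa(R))^q\|R^{-1}\|\le\Lambda$, and the procedure succeeds. If $\|B\|\ge1$, then $\|R^{-1}\|\ge t^{8q+6}>\Lambda$, and it cannot accept.

Unsatisfiability is thus verified in time $O(2^{(1-\delta)h})$, because $(2/3+\tau)(3/2-\varepsilon)\le1-\varepsilon/2$. This contradicts the hypothesis. The statement about (4.5) follows from the implication noted above. ∎

## 5. Error estimation in exact real arithmetic.

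Hypotheses (H1) and (H2) assert that a particular exponent is optimal. We now derive a polynomial gap from a hypothesis which only asks for some exponential growth.

A polynomial has *border complexity* at most $s$ if it is a coefficientwise limit of polynomials computed by division-free programs with $s$ operations and real constants. We use the exponential form of the usual conjecture on the permanent (cf. [5]).

**(H3)** For some $c>0$, the $h\times h$ permanent has border complexity at least $2^{ch}$ for infinitely many $h$.

A *real procedure of exponent $\theta$* assigns to every sparsity pattern with $S$ positions a computation tree of depth $O(S^\theta)$. The tree may use real constants, $+,-,\times,\div,\sqrt{\ }$, and sign tests. Its inputs are the entries of $R$, the number $\Lambda$, and arbitrary auxiliary real numbers. It must be sound for (4.4). It must accept, for some auxiliary input, whenever

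$$\Lambda\ge C_S\,\kappa(R)^q\,\|R^{-1}\|, \tag{5.1}$$

where $q\ge0$ is a fixed integer and $C_S$ is an arbitrary function of $S$.

For such a procedure an exact solution of $Rx=y$ costs only $O(S)$, since it can be supplied and checked. A lower bound therefore concerns the cost of verification beyond that of solving.

We shall convert a procedure into a method for computing Jacobians, and then apply this method repeatedly to its own output.

A *system of size $s$* is a list $\Psi(u,z)=0$ of polynomial equations of degree at most three, with at most $s$ equations, $s$ variables, and $s$ monomials in all. Here $u$ denotes data and $z$ unknowns. A map $f$ on an open ball is *regular of size $s$* if $f(u)=\pi z(u)$, where $\pi$ selects coordinates and $z(u)$ is a continuous solution of such a system along which $\Psi_z$ is square and nonsingular. Regular maps are analytic and semialgebraic.

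The first lemma removes singularities by a perturbation. This idea is due to Lickteig and Bürgisser (see [5]). Chen [7] uses a perturbed minimization for deterministic tests of bilinear maps. We need a version which admits auxiliary unknowns and approximate answers, and which preserves sparsity.

**Lemma 5.1.** *Let $f$ be analytic and semialgebraic on a bounded open ball $U$, and fix $s$ and $\mu>0$. Suppose that for every $\eta>0$ there is a system of size $s$ such that*

(i) *it is solvable for all $u$ in a subset of $U$ of measure at least $\mu$;*

(ii) *every solution with $u\in U$ satisfies $\|\pi z-f(u)\|\le\eta$.*

*Then for every $d$ and $\eta'>0$ there are a point $u_1\in U$ and a regular map of size $O(s)$, defined near $u_1$, whose derivatives of order at most $d$ at $u_1$ are within $\eta'$ of those of $f$. The constant in $O(s)$ is absolute.*

**Proof:** Introduce unknowns for partial sums and products. The size remains $O(s)$, and each equation now has degree at most two and at most three monomials. For $i=1,2,\dots$ put

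$$\Gamma_i(u,z)=\|\Psi(u,z)\|^2+\frac1i\|z-\zeta\|^2 .$$

The system $\nabla_z\Gamma_i=0$ has size $O(s)$. It can be written as

$$z+\tfrac i2\nabla_z\|\Psi(u,z)\|^2=\zeta .$$

By the theorems of Sard and Fubini we can fix $\zeta$ so that, for all $i$ and almost all $u$, all its solutions are nonsingular.

Let $z_i(u)$ be the lexicographically first global minimizer of $\Gamma_i(u,\cdot)$. If $\Psi(u,z^*)=0$, then $\Gamma_i(u,z_i(u))\le\|z^*-\zeta\|^2/i$. Hence the $z_i(u)$ are bounded, and all their limit points solve $\Psi=0$. By (i) and (ii), for some $i$ the error $e=\pi z_i-f$ satisfies $\|e\|\le2\eta$ on a set of measure at least $\mu/2$.

As $\eta$ varies, the components of $e$ stay in one semialgebraic family, whose parameters are $i$, $\zeta$ and the coefficients of the system. So do their derivatives up to order $d$, which exist and are continuous outside closed null sets.

For any function $e_0$ among these, consider the set where $e_0$ is locally $C^1$ and

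$$|e_0|\le\beta,\qquad|\partial e_0/\partial u_j|>A\beta .$$

By uniform finiteness for semialgebraic families, this set meets each line parallel to the $j$th axis in a bounded number of intervals. On each interval $e_0$ is monotone, so the interval has length at most $2/A$. The set therefore has measure $O(1/A)$, uniformly in $\eta$ and $\beta$.

Apply this to the derivatives of each order $r<d$, with $\beta=2\eta A^r$. For $A$ large and independent of $\eta$, there remains a set of positive measure on which all derivatives of $e$ of order at most $d$ are bounded by $2\eta A^d$. Choose $u_1$ in this set so that $z_i$ is continuous near $u_1$ and is a nonsingular solution there. Then $\pi z_i$ is regular near $u_1$. It only remains to take $\eta$ small. ∎

For a homogeneous polynomial map $g$, let $s(g)$ be the least $s$ such that $g$ is a limit of regular maps of size $s$ on the open unit ball. Convergence means uniform convergence of every derivative on compact subsets. A division-free program is a nonsingular triangular system, so $s(g)$ is at most a constant times its number of operations and variables.

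**Lemma 5.2.** *Suppose that a real procedure of exponent $\theta\ge1$ exists. Let $g$ be homogeneous of degree $d\ge1$, with $m$ components, and let $x$ consist of $n$ of its variables. Then*

$$s(\partial g/\partial x)\le C\,d\,(s(g)+mn)^\theta ,$$

*where $C$ depends only on the procedure.*

**Proof:** Let $f=\pi z$ be a regular map of size $s=s(g)$ close to $g$, with system $\Psi$. Put

$$J=\partial f/\partial x=-\pi\Psi_z^{-1}\Psi_x .$$

By the implicit function theorem there are $\rho>0$ and a ball $U$ about $0$, of radius less than $1/2$, such that for $u\in U$ the point $z(u)$ is the unique solution with $\|z-z(0)\|\le\rho$.

For an $m\times n$ matrix $Z$ set

$$H=\begin{pmatrix}I&0&0\\ \Psi_x&\Psi_z&0\\ Z&-\pi&I\end{pmatrix}.$$

This matrix has a fixed pattern with $O(s+mn)$ positions. The lower left block of $H^{-1}$ is $J(u)-Z$. Form $R$ by Lemma 3.2 with $\ell=2q+3$.

If $Z=J(u)$, then $\|R\|$ and $\|R^{-1}\|$ are $O(t)$, uniformly on $U$. Hence (5.1) holds with $\Lambda=C't^{2q+1}$, where $C'$ is independent of $t$ and $u$. Conversely, if the procedure accepts with this $\Lambda$ and any $Z$, then (3.1) gives

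$$\|J(u)-Z\|\le(C'/t)^{1/\ell}. \tag{5.2}$$

The tree does not depend on $t$ and has finitely many paths. For each $t$, some accepting path therefore serves a subset of $U$ of measure at least $\mu$, where $\mu>0$ is independent of $t$. Write down

- the equations $\Psi=0$ and $\|z-z(0)\|^2+v^2=\rho^2$;
- the equations defining the entries of $R$;
- the equations of this path, with $Z$, the auxiliary inputs and the intermediate results as unknowns.

Here a quotient $a'/a$ is written as $a'v$ with $av=1$. A root $a'=\sqrt a$ is written as $a'^2=a$, $a'=v^2$. A test $\pm a>0$ is written as $av^2=\pm1$. Each $v$ is a new unknown.

The resulting system has size $s_1=O((s+mn)^\theta)$. Letting $t\to\infty$ in (5.2), we see that Lemma 5.1 applies to $J$. It gives a regular map $f_1$ of size $O(s_1)$ whose derivatives of order $d-1$, at some $u_1\in U$, are as close as desired to those of $J$.

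The derivatives of that order of $\partial g/\partial x$ are constant. Thus, by choosing first $f$ and then $f_1$, we can make the Taylor term of degree $d-1$ of $f_1$ at $u_1$ as close as desired to $\partial g/\partial x$. This term is the limit, with all derivatives, of

$$\frac1{(d-1)!\,\vartheta^{d-1}}\sum_{j=0}^{d-1}(-1)^{d-1-j}\binom{d-1}{j}f_1(u_1+j\vartheta u)$$

as $\vartheta\to0$. For small $\vartheta$ the displayed map is regular on the unit ball, and has size $O(ds_1)$. ∎

Combining these lemmas we obtain the following.

**Theorem 5.3.** *For every $c>0$ there is $\theta>1$ with the following property. If a real procedure of exponent $\theta$ exists, then the $h\times h$ permanent has border complexity less than $2^{ch}$ for all large $h$.*

*Consequently, under (H3) there is $\theta>1$ such that no real procedure of exponent $\theta$ exists, either for (4.4) or for the assertion that (4.5) has a local minimizer in the unit ball.*

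**Proof:** Choose $k$ with $4\log_2(2ek)<ck$, and put $\theta=2^{1/(2k^2)}$. After adjoining an identity block of order less than $k$, we may suppose that $k$ divides $h$.

Divide the rows of the variable matrix $a$ into equal groups $I_1,\dots,I_k$, and its columns into equal groups $J_1,\dots,J_k$. For each $(i,j)$ introduce vectors $x^{ij}$ and $y^{ij}$, indexed by the $n=2^{h/k}$ subsets of $J_j$. Put

$$X_i=\sum_{|V|=h/k}\operatorname{per}a[I_i,V]\ \prod_jx^{ij}_{V\cap J_j},\qquad
Y_j=\sum_{V_1\sqcup\dots\sqcup V_k=J_j}\ \prod_iy^{ij}_{V_i}.$$

In the first sum $V$ is a set of columns. In the second, empty parts are allowed.

The polynomial $g_0=\prod_iX_i\prod_jY_j$ is homogeneous of degree $h+2k^2$, and is linear in each new vector. The two sums have at most $(ek)^{h/k}$ and $k^{h/k}$ terms. Evaluating the small permanents by Ryser's formula gives

$$s(g_0)+n^2\le h^{O(1)}(2ek)^{h/k}.$$

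Apply in turn the $k^2$ operators

$$\sum_{V\subseteq J_j}\frac{\partial^2}{\partial x^{ij}_V\,\partial y^{ij}_V}.$$

They retain, each once, those choices of column sets in $X_1,\dots,X_k$ which partition every $J_j$. By the Laplace expansion, the result is $\operatorname{per}a$.

Each operator is a gradient in $y^{ij}$, followed by a Jacobian in $x^{ij}$ and a trace. It requires two applications of Lemma 5.2 and $O(n)$ further terms. Since $\theta^{2k^2}=2$,

$$s(\operatorname{per})\le h^{O(1)}(2ek)^{2h/k}. \tag{5.3}$$

Finally, let $\pi z(u)$ be regular of size $s$. Starting from $z(0)$, the simplified Newton iteration

$$z\leftarrow z-\Psi_z(0,z(0))^{-1}\Psi(u,z)$$

gains one order of the Taylor series at $u=0$ in each step. A step is a division-free program with $O(s^2)$ operations. Taking $h$ steps and extracting the homogeneous part of degree $h$ costs $O(h^3s^2)$ operations.

For regular maps converging to the permanent, these parts converge to it coefficientwise. By (5.3) its border complexity is at most $h^{O(1)}(2ek)^{4h/k}$, which is less than $2^{ch}$ for large $h$. ∎

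## 6. Limits of the results.

All three lower bounds are conditional and concern the worst case. They do not exclude fast verification for special structures, such as banded matrices or M-matrices. Nor do they apply to estimates which may fail with small probability. For triangular matrices such estimates need only a few solves (see Dixon [9]).

The assertions treated are local minimality and bounds on the inverse. We prove nothing about a procedure which asserts only that a stationary point is nearby.

Theorem 4.1 is tight up to a factor $S^{o(1)}$. Theorem 4.2 leaves a gap, since computing $R^{-1}$ column by column takes $O(S^2)$ operations. In both theorems the constant $C$ depends on $\varepsilon$. In Theorem 5.3 the exponent is only slightly greater than one, and the hard matrices need not be triangular or well conditioned.

Within these limits, the conclusion for the procedure of [12] is definite. If (H1) holds and $n\approx S^\gamma$ with $0<\gamma\le1/2$, its first step cannot be replaced by a general rigorous test that is cheaper by a power of $n$.
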